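# Minimax Fitting of Discrete Data by Cubic Splines with Free Knots, to Any Precision, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

Fitting a cubic spline to data is a linear program when the knots are given and the maximum difference is minimized. With free knots the problem is non-convex, and it is usually attacked by local search, heuristics or branch-and-bound. We show that it can be solved globally, to any prescribed precision, in polynomial time. Given finitely many rational data points, an integer $k$ and $\varepsilon>0$, our algorithm returns a twice continuously differentiable cubic spline with at most $k$ knots whose maximum difference from the data is within $\varepsilon$ of the infimum over all such splines. The running time is polynomial in the input length and in $\log(1/\varepsilon)$, with $k$ part of the input. No candidate knots, knot separation or coefficient bounds are assumed. The polynomial has high degree, and we make no claim of practical efficiency.

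*Key words:* cubic spline; free knots; Chebyshev approximation; function fitting; global optimization; polynomial-time algorithm; total positivity

## 1. Introduction

Splines replace data by a function that is cheap to store and evaluate. The quality of the fit depends strongly on the knots, or breakpoints, at which the polynomial pieces meet. One would therefore like to place a given number of knots optimally, or to meet a tolerance with as few knots as possible.

Rebennack and Krasko (2020) address these questions for splines of degree one. They observe that a breakpoint need not be a variable, because it suffices that neighboring segments cross in the right interval. Once this interval and the sign of the change in slope are chosen for every breakpoint, all constraints are linear. This yields exact mixed-integer convex models. For the maximum difference, degree one can also be solved in polynomial time by geometric methods (Imai and Iri 1986, Hakimi and Schmeichel 1991). Narula and Dey (2026) give polynomial algorithms for one breakpoint shared by several series.

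When a smooth fit is needed, the standard choice is the cubic spline. Here, crossing is not enough: neighboring pieces must differ by a multiple of $(x-t)^3$, and this condition stays non-convex after the interval of $t$ and the sign are fixed. Local methods go back to de Boor and Rice (1968), and Jupp (1978) explains why they stall. Mohr et al. (2023) solve a discrete variant of the least squares problem globally by branch-and-bound.

For the maximum difference, there are necessary conditions and sufficient conditions for optimality (Schumaker 1968, Nürnberger 1989, Sukhorukova and Ugon 2017). Best approximation with free knots was posed as a research problem by Borwein et al. (1996); see Peiris et al. (2024) for a recent account. The method of Meinardus et al. (1989) takes its knots from a discontinuous fit and need not be optimal. The closest positive result for smooth curves that we know is due to Maier (2014), who minimizes the number of circular arcs in a tolerance channel. We are not aware of an earlier global method for cubic splines that is polynomial in both the number of knots and the number of correct digits.

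The contributions of this paper are the following.

- For discrete data and the maximum difference, we compute an $\varepsilon$-optimal cubic spline with at most $k$ free knots in time polynomial in the input length and $\log(1/\varepsilon)$ (Theorem 1).
- Within the same time bound, we meet a tolerance $\delta+\varepsilon$ with no more knots than are needed for tolerance $\delta$ (Corollary 1).

The starting point is that the second derivative of a cubic spline is piecewise linear. Applying the observation of Rebennack and Krasko to this derivative, on an exponentially fine grid, turns the feasible set into a union of exponentially many polyhedra. We search this union by dynamic programming.

The grid functions are the discrete splines of Mangasarian and Schumaker (1971). Zero counting and total positivity are classical (Karlin 1968), and the way we move knots is modeled on canonical representations in moment theory (Karlin and Studden 1966).

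Sect. 2 introduces the grid model. Sect. 3 bounds the size of the states of the dynamic program, and Sect. 4 computes its transitions. Sect. 5 solves the grid model exactly, Sect. 6 returns to splines, and Sect. 7 concludes.

## 2. The Fitting Problem and a Grid Model

### 2.1. The Problem

We are given rational data $(X_i,Y_i)$ with $X_1<\dots<X_I$.

**Definition 1.** A *cubic spline with at most $k$ knots* is a function
$$f(x)=p(x)+\sum_{j=1}^k c_j(x-t_j)_+^3 ,$$
where $c_j,t_j\in\mathbb R$ and $p$ is a *cubic*, meaning a polynomial of degree at most three. Let $E_k$ be the infimum of $\max_i|f(X_i)-Y_i|$ over these functions. □

The infimum need not be attained, because knots may coalesce.

**Theorem 1.** *There is a deterministic algorithm that, given the data, $k$ and a rational $\varepsilon\in(0,1)$, returns a cubic spline with at most $k$ knots, rational parameters and maximum difference at most $E_k+\varepsilon$. The number of bit operations is polynomial in the input length and $\log(1/\varepsilon)$.*

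**Corollary 1.** *Given also a rational $\delta\ge0$, one can compute in polynomial time a cubic spline with maximum difference at most $\delta+\varepsilon$ that has no more knots than any cubic spline with maximum difference at most $\delta$.*

The corollary follows by trying $k=0,1,2,\dots$. Since interpolation needs at most $\max(I-4,0)$ knots, we assume $I\ge5$ and $k\le I$. We call a rational number *short* if it has polynomially many bits.

### 2.2. The Grid Model

We call the integers *sites* and write $\Delta^2,\Delta^4$ for central differences. A *sequence* is a function $s:\mathbb Z\to\mathbb R$ whose *measure* $\mu=\Delta^4s$ has finite support. A site with nonzero mass $\mu(t)$ is an *atom*.

Put $K(x)=(x^3-x)/6$, and let $K_+$ equal $K$ for $x\ge0$ and zero otherwise. Every sequence has an *initial cubic* $p$ and a *final cubic* $q$ with
$$s(x)=p(x)+\sum_t\mu(t)K_+(x-t),\qquad q(x)=p(x)+\sum_t\mu(t)K(x-t).\tag{1}$$
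Note that $K$ vanishes at $-1,0,1$. Hence $s$ agrees with a cubic on $[a,b]$ exactly when it has no atom in $[a+2,b-2]$, which we call the *core* of $[a,b]$. Any four sites carry exactly one measure with a prescribed $q-p$.

**Definition 2.** The *edge* $e$ is the pair of sites $\{e,e+1\}$. A *block* of sign $\gamma\in\{+1,-1\}$ is a measure $\beta$ on an edge with $\gamma\beta\ge0$. The *cost* of a measure, or of its sequence, is the least number of blocks that sum to it. □

The blocks are precisely the second differences of the sampled functions $c(x-t)_+$ with $t$ real. This is how the breakpoint variables disappear. A maximal run of $\ell$ consecutive atoms of one sign contributes $\lceil \ell/2\rceil$ to the cost. In particular, a cheapest decomposition can be chosen with disjoint supports.

In the *grid problem* we are given integer *samples* $x_1<\dots<x_n$, written in binary and at least 20 apart, rational bounds $l_i<u_i$, and $k\le n$. We seek a sequence of cost at most $k$ that is *feasible*, that is, $l_i\le s(x_i)\le u_i$ for all $i$. Only atoms in $[x_1-1,x_n+1]$ are considered. Once the edges and signs of the blocks are fixed, this is a linear program with short data.

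A *contact* of $s$ is a sample at which $s$ equals a bound. Its sign is $+$ for the upper bound and $-$ for the lower bound. Let $V(s)$ be the space of sequences whose atoms are among those of $s$. We assume:

**(G)** For every sequence $s$, the evaluations at its contacts are linearly independent on $V(s)$.

This is achieved by widening the $i$-th pair of bounds by $\theta^i$, for a sufficiently small short $\theta>0$. Indeed, a dependence can be taken to have short integer coefficients, by Cramer's rule. Applying it to $s\in V(s)$ would make $\theta$ a root of a nonzero polynomial with short coefficients that do not depend on $\theta$.

### 2.3. Counting Sign Changes

The *word* of a measure or vector is the list of signs of its nonzero entries, with equal neighbors merged into one *letter*. A sum of $m$ blocks has at most $m$ letters. A function *alternates* at $y_1<\dots<y_r$ if its signs there are strictly alternating. It *weakly alternates* if zeros are also allowed.

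**Lemma 1.** *Let $g$ weakly alternate at $r$ points of $[a,b]$, at most four of which lie in any one run of consecutive zeros of $g$. Then $\Delta^4g$ alternates at $r-4$ points of the core, starting with the same sign.*

*If $g$ is nonzero at the last point and vanishes far to the right, we obtain four more points, provided the right limit $b-2$ is dropped. The same holds on the left, and the two gains add.*

*Proof.* Between two consecutive points, the first difference strictly takes the sign assigned to the later point, unless both points lie in one zero run. In that case it vanishes between them. Thus differencing removes one point in total and one from each zero run, and it puts no point into any other zero run. A vanishing end supplies one new strict point. Repeat four times. □

Let $\mathcal P_z$ be the cone of cubics
$$\sum_{j=1}^3a_j\binom{x-z+j-1}{j},\qquad a_j\ge0 .$$
These are the cubics that vanish at $z$ and have nonnegative backward differences there. Let $\mathcal Q_z$ be the mirror image of $\mathcal P_z$ under $x\mapsto2z-x$.

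**Lemma 2.** *Let $s,\tilde s$ share $r$ signed contacts in $[a,b]$. Suppose that on the core each of their measures is a sum of $m$ blocks and of masses on a common set of $c$ sites. Put $g=\tilde s-s$.*

*(i) If $r\ge2m+c+4$, then $g=0$ on $[a,b]$.*

*(ii) If $r\ge2m+c+3$ and $b$ is one of these contacts, then the cubic that agrees with $g$ on $[b-3,b]$ lies in $\mathcal P_b$ or $-\mathcal P_b$. If $g(y)>0$ for some $y\in[a,b]$, it lies in $(-1)^d\mathcal P_b$, where $d$ of the $r$ contacts are to the right of $y$. The mirror statement holds with $\mathcal Q_a$.*

*Proof.* By (G), an arbitrarily small perturbation of $\tilde s$ gives $g$ any prescribed signs at the contacts, while $\Delta^4g$ keeps at most $2m+c$ letters on the core. If $g(y)\ne0$, we can thus make $g$ alternate at $r+1$ points. Lemma 1 gives (i).

For (ii), take backward differences as in Lemma 1. Whenever the current difference at $b$ has the sign opposite to the last sign in our list, we may append $b$ and gain a point. If two of the three differences at $b$ had opposite signs, a suitable alternation at the $r$ contacts would give two gains. If one of them had sign $-(-1)^d$, the alternation at $r+1$ points would give one gain. Either way there would be $r-2>2m+c$ letters. □

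**Lemma 3.** *Let the sequence $g$ have initial cubic zero, final cubic in $\mathcal Q_b$, and a measure with at most four letters and no atom beyond $b+1$. Then $g(x)\ge0$ for $x\le b$. If the measure is carried by four given sites not beyond $b+1$, its signs there are weakly $(+,-,+,-)$.*

*Proof.* Perturb four masses, adding sites only if there are fewer than four atoms, so that $g$ and its first three forward differences have the strict signs $+,-,+,-$ at $b$. There are still at most four letters.

Start with the single point $b$. Differencing loses no point, because $g$ vanishes on the left, and the first three steps each gain one at $b$. So the word contains $(+,-,+,-)$. A negative value of $g$ before $b$ would give a fifth letter. Now let the perturbation tend to zero. □

We also use the following consequence of the lemma of Sauer (1972), by which a set family of VC dimension $d$ on $N$ points has $O(N^d)$ members.

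**(S)** A family of integer vectors of polynomial length and polynomial range has polynomial size if every difference of two members has at most five letters.

Indeed, the sets $\{(i,x):x\le v_i\}$ attached to the members $v$ cannot shatter six points.

**Lemma 4.** *There are only polynomially many signed lists $w_1<\dots<w_r$ with alternating signs that are contacts of some sequence that is feasible on $[w_1,w_r]$ and has cost at most $(r+1)/2$ on the core.*

*Proof.* Fix $r$, $w_1$, $w_r$ and the first sign. Let $w,\tilde w$ be two such lists with sequences $s,\tilde s$, and let $w-\tilde w$ have $d$ letters. Choose one index from each letter. Walk along one list and switch to the other at each chosen index, visiting the smaller entry and then the larger.

This gives $r+d$ points at which $s-\tilde s$ weakly alternates. Every zero among them is a contact of $\tilde s$, so (G) makes the alternation strict. Lemma 1 gives $r+d-4\le r+1$. Apply (S) to the vectors of sample indices. □

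## 3. The States of the Dynamic Program

**Definition 3.** An *anchor* $A$ is a triple of signed samples $z_1<z_2<z_3$. A sequence *has* this anchor if these are contacts with the given signs and it agrees with a cubic on $[z_1,z_3]$. That cubic is determined by the number $\lambda=s(y)$, where $y=z_1+1$.

For $j\le k$, let $R(A,j)$ be the set of values $\lambda$ of sequences of cost at most $j$ that have the anchor $A$, have no atom beyond $y$, and are feasible up to $z_3$. □

**Theorem 2.** *Under (G), each $R(A,j)$ is a union of polynomially many closed intervals with short or infinite endpoints.*

*Proof.* The set is a finite union of projections of polyhedra with short data, so it suffices to count the finite left endpoints of its components. For each such endpoint $\lambda$, fix a sequence $s$ with short data that attains it. We ignore samples beyond $z_3$. At most $2n$ values of $\lambda$ give a fourth contact in $[z_1,z_3]$, and we discard them.

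**Step 1: Multipliers.** Since $\lambda$ cannot be decreased slightly, evaluation at $y$ depends linearly on the contacts over $V(s)$. By (G), there is a unique $\nu$, supported on $y$ and the contacts, with $\nu(y)=1$ and $\sum_x\nu(x)g(x)=0$ for all $g\in V(s)$. Releasing one contact at a time shows that $\nu$ weakly has the sign of each contact.

Put $\varphi(t)=\sum_x\nu(x)K_+(x-t)$. Then $\Delta^4\varphi=\nu$, and $\varphi$ vanishes at all atoms. Let $H$ be the smallest interval containing $\operatorname{supp}\nu$. The function $\varphi$ vanishes outside the core of $H$ and is nonzero at both ends of that core. Adding a small mass and restoring the contacts within $V(s)$ gives
$$\gamma\varphi(t)\ge0\quad\text{if a small mass of sign $\gamma$ at $t\le y$ does not raise the cost.}\tag{2}$$

**Step 2: Zero runs.** Consider the maximal zero runs of $\varphi$ in the core of $H$. None has length four or more, and none has length three and is centered at a contact. Otherwise we could split $\varphi$ there into two nonzero parts. The fourth difference of one part would be supported on contacts only and would annihilate $V(s)$, contrary to (G).

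Call the run containing $y$, if there is one, *special*, and let $c\le3$ be its length (otherwise $c=0$). Any other run that contains atoms is *plain* if they form one block, and a *defect* if they do not.

We count weak sign changes of $\varphi$ across a run, including its two nonzero neighbors. The special run gives at least $c$. A plain run gives at least two; for length one this follows from (2).

We claim that a defect has a *center* $t\notin\operatorname{supp}\nu$ and a sign $\sigma$ such that its atoms lie in $[t-1,t+1]$,
$$\sigma\mu(t-1)\ge0\ge\sigma\mu(t+1),\tag{3}$$
and $\varphi$ has sign $\sigma$ just before the run and $-\sigma$ just after it.

For length two, the atoms have opposite signs, so (2) applies to both neighbors. At least one of the two sites can serve as center.

For length three, $\nu(t)=0$ gives $\varphi(t-2)=-\varphi(t+2)$, which defines $\sigma$. Suppose $\mu(t-1)$ had sign $-\sigma$. By (2) it would belong to a run of exactly two atoms of that sign. Then $\mu(t+1)$ would have sign $\sigma$, which violates (2) at $t+2$. The other inequality in (3) is symmetric.

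Thus a defect has cost two and gives three sign changes.

**Step 3: Types.** Suppose first that there is no defect and that there are $m$ plain runs. By Lemma 1, $\nu$ alternates at $2m+c+5$ points or more. Put $H_R=H$.

Otherwise let $t$ be the center of the last defect, and let $a<t<b$ be its neighbors in $\operatorname{supp}\nu$. On $[a-1,b+1]$ the function $\varphi$ is a cubic whose three roots all lie between the two neighbors of the run. So this window contains no other atom. Define two stretches.

- Let $H_R$ be the part of $H$ from $b$ on, and let $m$ plain runs follow the defect. By Lemma 1, $\nu$ alternates at $2m+c+4$ points of $H_R$, starting with $\sigma$. In particular $b\le z_1$.
- Let $H_L$ run from the first point of $\operatorname{supp}\nu$ after the previous defect center, or from the start of $H$, to $a$. If $m'$ plain runs lie between that center (or start) and $t$, then $\nu$ alternates at $2m'+3$ points of $H_L$.

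By (G), $H_R$ contains at most $2m+c+4$ contacts and $H_L$ at most $2m'+4$. Hence in each stretch the signed support of $\nu$ is a list as in Lemma 4 together with a bounded number of further points.

The *type* of $\lambda$ records these signed supports, the numbers of plain runs, and the special run. If there is a defect, it also records $\sigma$, the cost to the left of the defect, and the integer parts of $\log_{1.01}(t-a)$ and $\log_{1.01}(b-t)$. There are polynomially many types.

If $\operatorname{supp}\nu$ contains $2m+c+4$ contacts in $H_R$, then the type determines $\lambda$ by Lemma 2(i). In the remaining case there is a defect, and $\nu$ alternates on its whole support in $H_R$, with sign $\sigma$ at $b$.

Let $\lambda_1<\dots<\lambda_N$ be the endpoints of one such type. Multiplying all sequences and bounds by $\sigma$, but keeping the labels $\lambda_i$, we may assume $\sigma=+$.

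**Step 4: Comparing endpoints of one type.** Let $s_i$ be the sequence of $\lambda_i$ and $t_i$ its defect center. Let $p_i,q_i$ be its cubics just before and just after the defect, and put $F_i=q_i-p_i$. By (1) and (3),
$$F_i(t_i)=0,\qquad F_i(t_i\pm1)\ge0.\tag{4}$$
For $i<j$ put $P_{ij}=p_j-p_i$ and $Q_{ij}=q_j-q_i$. Lemma 2(ii) gives $Q_{ij}\in\mathcal Q_b$ and $P_{ij}\in\pm\mathcal P_a$. We claim that
$$P_{ij}\in\mathcal P_a,\qquad \tfrac89Q_{ij}\le P_{ij}\le\tfrac98Q_{ij}\quad\text{at }t_i\text{ and at }t_j.\tag{5}$$

Drop the indices and put $S=|P|+Q$. Let $\rho$ be the least distance from $t_i$ or $t_j$ to $a$ or $b$. Then $|t_i-t_j|\le\rho/100$. The generators of the cones give $|\Delta^2(Q-P)|\le6S/\rho^2$ at both centers.

Since $F_j-F_i=Q-P$, (4) shows that the affine function $\Delta^2F_j$ is at least $-6S(t_i)/\rho^2$ at both centers, and hence between them. Summing twice from $t_j$ and using (4) again,
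$$(Q-P)(t_i)=F_j(t_i)\ge-0.0003\,S(t_i).$$
In the same way, $(Q-P)(t_j)=-F_i(t_j)\le0.0003\,S(t_j)$, which forces $P\in\mathcal P_a$. Between the centers, each of $P$ and $Q$ changes by a factor of at most $1.01^3$. Since $1.001\cdot1.01^6<9/8$, (5) follows.

**Step 5: Opening the defect.** Fix $i<N$, and take $\lambda\notin R(A,j)$ slightly below $\lambda_{i+1}$. By changing $q_{i+1}$ and the later masses of $s_{i+1}$, we can attain the value $\lambda$ while keeping all contacts from $b$ on. Otherwise there would be multipliers supported in $[b,z_3]$, contradicting the uniqueness of $\nu$. The resulting sequence $s^\lambda$ is feasible on $[b,z_3]$. By Lemma 2(ii), its cubic $q^\lambda$ at $b$ satisfies
$$q^\lambda-q_i\in\mathcal Q_b,\qquad q_{i+1}-q^\lambda\in\mathcal Q_b .$$

By (3), the defect of $s_i$ is a positive block followed by a negative block, on disjoint edges in $[a-1,b+1]$. Move a cubic $q$ linearly from $q_i$ to $q^\lambda$, and then to $q_{i+1}$, while representing $q-p_i$ on these two edges.

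By Lemma 3, the outer masses grow in absolute value and the inner masses shrink. When an inner mass reaches zero, shift its edge one site outward. We say that the process *stops* if it cannot go on without leaving $[a-1,b+1]$.

Suppose it does not stop. By Lemma 3, the values on $[a,b]$ increase throughout, starting from those of $s_i$. At the end they are at most those of $s_{i+1}$, by the mirror image of Lemma 3: the difference consists of four blocks, with initial cubic $P_{i,i+1}\in\mathcal P_a$ and final cubic zero. So the values on $[a,b]$ are feasible at all times.

At the time $q=q^\lambda$, join the left part of $s_i$, the two blocks, and the right part of $s^\lambda$. This costs no more than $s_{i+1}$ and attains $\lambda$, a contradiction. Hence the process stops, and in particular $Q_{i,i+1}\ne0$.

**Step 6: Each stop forces geometric progress.** Let $F=q-p_i$ at the stop. Suppose that the positive block has become a single mass at $a-1$. For $\tau\ge a-1$, the quotient $K(x-\tau)/K(x-a+1)$ is nondecreasing on the integers $x>a$. So $F(x)/K(x-a+1)$ is nonincreasing. With $t=t_N$ and $\rho=t-a$, this reads
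$$F(t+1)\le(1+3/\rho)F(t).$$

Write $F=F_N+P-D$, where $P=P_{iN}$ and $D=q_N-q\in\mathcal Q_b$. By (4) and the form of the cones,
$$F(t)=P(t)-D(t),\qquad F(t+1)\ge(1+1/\rho)P(t)-D(t).$$
Therefore $D(t)\le\frac23P(t)$. Since $Q_{i+1,N}(t)\le D(t)$, (5) gives
$$Q_{i+1,N}(t_N)\le\tfrac34\,Q_{iN}(t_N).$$

Suppose instead that the negative block has become a single mass at $b+1$. The mirror argument at $t_1$, with $F=F_1+(q-q_1)-P_{1i}$, gives $P_{1i}(t_1)\le\frac23(q-q_1)(t_1)$. Hence
$$Q_{1i}(t_1)\le\tfrac34\,Q_{1,i+1}(t_1).$$

The lists $Q_{iN}(t_N)$ for $i<N$ and $Q_{1i}(t_1)$ for $i>1$ are monotone and consist of positive short numbers. Each can change by a factor $4/3$ only polynomially often. So $N$ is polynomially bounded. □

## 4. The Transitions between Anchors

Consecutive anchors may be separated by many knots. We show that polynomially many arrangements of these knots suffice, and that each can be optimized in polynomial time.

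### 4.1. Templates

A site is *near* if it is within distance one of a sample. The intervals $[x_i+2,x_{i+1}-2]$ are *zones*. A *range* is a zone or a single edge that contains a near site.

**Definition 4.** A *chain* consists of ranges $J_1,\dots,J_m$, signs $\gamma_1,\dots,\gamma_m$, and samples $w_1<\dots<w_{2m}$ with alternating signs, subject to two conditions.

- Every edge $e$ of $J_j$ satisfies $w_{2j-2}-1\le e\le w_{2j-1}-2$, where $w_0=-\infty$.
- Some sequence whose measure consists of one block of sign $\gamma_j$ in each $J_j$ has the contacts $w_i$ and is feasible on $[w_1,w_{2m}]$. □

**Definition 5.** A *template* consists of the following pairwise disjoint intervals, where $C$ is an absolute constant supplied by Lemma 5.

- The ranges of at most $C$ chains. Whatever follows a range $J_j$ must start at $w_{2j}-1$ or later.
- At most $C$ *fixed sites*, each with a sign.
- At most $C$ *free intervals* inside zones. Each holds one block, or two blocks on edges $e_1<e_2$, with prescribed signs.

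Fixed sites and ends of free intervals lie within distance six of a sample. A sequence *fits* the template if its measure has this form, with zero masses allowed, and it has the contacts of the chains. The cost of the template is the number of its blocks plus the cost of the sign pattern on its fixed sites. □

### 4.2. Templates Suffice

**Lemma 5.** *Let $a\le b$ be samples, $T=[a-1,b+1]$, and $p,q$ cubics. Let $\mathcal M$ be the set of sequences with atoms in $T$, initial cubic $p$ and final cubic $q$ that are feasible on $(a,b)$. Suppose that $\mathcal M$ is nonempty and that none of its cheapest members has an anchor within $(a,b)$. Then some member fits a template whose cost is the minimum cost in $\mathcal M$.*

*Proof.* Let $\kappa$ be the minimum cost.

**Step 1: Frames.** A *group* for a measure $\mu$ is an interval of $m\ge2$ sites with *end signs* $\gamma$ and $(-1)^m\gamma$, which $\mu$ weakly has at the first and last site. The masses on a group do not strictly alternate, so they cost at most $m-1$. We call $m-1$ its *price*.

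A *frame* covers the atoms by disjoint groups and two *margins*. The margins are possibly empty initial and final intervals of $T$, priced by their number of sites. We require total price $\kappa$.

Suppose that such a cover of price $\kappa$ also uses a *loose* interval $L$, priced by its number of sites. By minimality of $\kappa$, the masses on $L$ strictly alternate. Let $\gamma$ be the first sign and $x$ the site before $L$. We absorb $L$ as follows.

1. If $x$ is outside $T$ or in the left margin, add $L$ to the margin.
2. If $x\in T$ is uncovered, make $\{x\}\cup L$ a group with first end sign $-\gamma$ or $\gamma$ as required; the requirement at its last site gives $\gamma$.
3. If $x$ ends a group $G$ with end sign $-\gamma$, make $G\cup L$ a group.
4. If $x$ ends a group $G$ with end sign $\gamma$, make $\{x\}\cup L$ a group, and repeat with the loose interval $G\setminus\{x\}$.

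Each rule preserves the price. Starting from a cheapest decomposition and absorbing its single atoms from left to right, we see that frames exist.

**Step 2: An extremal frame.** Label the sites of all groups alternately $+,-,+,\dots$ from left to right. At exactly one end of each group the label equals the end sign. The group *faces* that end, and the other end is its *rear*.

Choose a member of $\mathcal M$ and a frame that minimize, in this order:

1. the number of groups;
2. the sum of the first sites of left-facing groups minus the same sum for right-facing groups;
3. the sum of the absolute rear masses.

The minimum exists, because for a fixed frame the last criterion is a linear program bounded below.

No rear mass is zero. If it were zero for a left-facing group, we could drop that site and absorb the rest as a loose interval. Every group met in rule 4 also faces left. So either the number of groups falls, or some left-facing groups move one site to the left. Both contradict the choice. Right-facing groups are symmetric.

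Changing the sequence at a single non-sample changes the measure on five consecutive sites, and can cancel a mass. By minimality of $\kappa$, margins therefore have at most four sites. Groups have at most six, since on seven sites two masses could be canceled.

**Step 3: Alternation.** Consider perturbations on the group sites that weakly have the signs of the labels, preserve $p$ and $q$, and move no contact outward. By the third criterion they vanish at all rear sites.

Farkas' lemma thus gives a function
$$\varphi(t)=\psi(t)+\sum_z\nu(z)K_+(z-t)$$
that weakly has the sign of every label, and strictly at rear sites. Here $\psi$ is a cubic, and $\nu$ is supported on the contacts in $(a,b)$ and has their signs.

Assign each point $z\in\operatorname{supp}\nu$ to the last group that starts at or before $z-2$. Since there is no anchor, at most two points are unassigned. A group receives at most two points outside its core. It receives at most one in its core, and only if it has at least five sites.

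A zero run of $\varphi$ avoids rear sites, so it meets at most two groups. If it contains more than four group sites, discard consecutive pairs of them until three or four remain, and regard the groups it meets as one *unit*. Such a run contains the front end of each group it meets, so these units are disjoint. Every other group is a unit by itself.

A unit with discarded sites and one group keeps four sites and receives at most three points. One with two groups keeps at least five sites. It receives at most four points, because $\nu$ vanishes on the core of the run, which leaves one point by each group and two after the second.

Call a unit *regular* if it is a single group with two sites and two points. Every other unit keeps more sites than it receives points. By Lemma 1,
$$\#\{\text{kept sites}\}-4\ \le\ \#\{\text{letters of }\nu\}\ \le\ |\operatorname{supp}\nu|\ \le\ 2+\#\{\text{assigned points}\}.$$
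So at most six units are irregular, and at most six consecutive pairs in $\operatorname{supp}\nu$ have equal signs.

**Step 4: Building the template.** Take the regular groups that directly follow a regular group and whose two points have opposite signs. With their ranges and points they form boundedly many chains. The rest of the measure has bounded cost, and neither it nor the zones it occupies meet these ranges.

Decompose the rest into a least number of disjoint blocks. Fix the atoms of every block that has a near atom. In each zone, the remaining blocks lie in the interval $J$ of unfixed sites. If there are one or two, make $J$ a free interval. Otherwise we replace them by a measure on $J$ with the same moments of order at most three, which changes neither $q$ nor any sample value. Four or more blocks are replaced by masses on the first four sites of $J$.

It remains to replace three blocks by two fixed masses and one block. For a three-element set $U\subset J$, let
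$$\ell(U)=\sum_{t\in J}\mu(t)\prod_{u\in U}(t-u).$$
Choose one atom from each block. A one-atom block contributes zero. The sign of the contribution of a two-atom block can be selected by the choice within that block. So $\ell$ takes both a nonnegative and a nonpositive value.

Since $\ell$ is affine in each element of $U$, its extremes occur at sets consisting of an initial and a final segment of $J$. There are four such sets, and consecutive ones differ by moving one element across $J$. Hence there are a pair $U'$ packed at the ends of $J$ and an edge $e$ in $J\setminus U'$ with
$$\ell(U'\cup\{e\})\,\ell(U'\cup\{e+1\})\le0 .$$
By Lagrange interpolation, the measure on $U'\cup\{e,e+1\}$ with the given moments is a block on $e$. Fix $U'$ and make $J\setminus U'$ free. None of the replacements raises the cost. □

### 4.3. Optimizing over a Template

Fix a template on an interval $T$ as above. The *marks* are the samples and the points $z_1+1$ of the anchors, if any, that end at $a$ or start at $b$.

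**Theorem 3.** *Given a template and rational bounds at the marks, one can decide in polynomial time whether some sequence fits the template and meets the bounds, and find one. The values of such sequences at a given mark form a closed interval, which can be computed in polynomial time.*

*Proof.* **Step 1: Boundedly many parameters.** Represent the initial cubic by masses on four sites far to the left. In a chain range of sign $\gamma$, allow in addition all measures on its two end sites that have a *wrong* mass, meaning one of sign $-\gamma$. Keep the chain contacts as equations. We call the resulting sequences *relaxed*.

The *violation* $v(s)\ge0$ is the largest of the bound violations and the absolute wrong masses. We must decide whether its minimum is zero.

For $t\in J_j$, the vectors $(K(w_{2j-1}-t),K(w_{2j}-t))$ lie in the first quadrant and turn strictly monotonically. The blocks of sign $\gamma_j$ cover a sector of the plane exactly once, and the added measures cover the rest. So the two contacts determine the measure on $J_j$ from everything to its left. The dependence is continuous and piecewise linear, and it is evaluated by binary search over $t$.

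A relaxed sequence is therefore determined by boundedly many parameters: the edges of the free blocks, and the masses outside the chains. For fixed edges, each mass ranges over a line or half-line.

**Step 2: Transferring signs.** For increasing lists $y_i$ and $t_j$, the determinant $\det[K_+(y_i-t_j)]$ is nonnegative. It is positive exactly when
$$t_i+2\le y_i\le t_{i+4}-2\quad\text{for all }i,\tag{6}$$
where undefined terms are omitted. Indeed, by the Jacobi–Trudi identity it is a skew Schur polynomial in four variables equal to one. This is positive exactly when the skew shape exists and has no column longer than four (Macdonald 1995, Sect. I.5).

If the $y_i$ are marks, (6) does not distinguish between sites of one zone in $T$.

Let $s,\tilde s$ be relaxed, with measures $\mu,\tilde\mu$. Let $\eta$ equal $\tilde\mu-\mu$, except on some template intervals inside zones, on each of which it has the same word. Form two matrices with the marks as rows, one from $\tilde\mu-\mu$ and one from $\eta$. Each letter on those intervals, and each atom elsewhere, gives one column: the sum of the vectors $K_+(\cdot-t)$ weighted by the absolute masses.

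By (6) and multilinearity, corresponding minors of the two matrices have equal signs. Matrices $M$ with the same signs of minors realize the same sign vectors $(c,Mc)$, since a chirotope determines its oriented matroid (Björner et al. 1999, Ch. 3). Hence positive rescaling of the masses of $\eta$ gives a sequence $g$ that has the same sign as $\tilde s-s$ at every mark, including zero signs.

**Step 3: A local move toward any competitor.** Let $e,\tilde e$ be the free edges of $s,\tilde s$. We choose $\eta$ so that $s+\theta g$ is relaxed for small $\theta>0$, on edges $f$ that lie between $e$ and $\tilde e$ and within distance two of $e$.

On each interval we *offer* a list of signs, at distinct sites, that may be added in small amounts. It suffices that the word of $\tilde\mu-\mu$ is a subword of this list. On fixed sites, on one-edge ranges, and on free intervals with $e=\tilde e$, we simply keep $\eta=\tilde\mu-\mu$.

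*One block.* Let $\beta,\tilde\beta$ have sign $\gamma$. If $\beta=0$, regard one site of its edge as its support. Let $f$ be the edge containing the support that is nearest to $\tilde e$. If $f=\tilde e$, offer the signs of $\tilde\beta-\beta$. If $f<\tilde e$, offer $-\gamma$ at $f$ (when $\beta\neq0$) and $\gamma$ at $f+1$. The case $f>\tilde e$ is symmetric.

*A chain zone with wrong masses.* If $\mu$ has a wrong mass, let $\eta$ be the restriction of $\tilde\mu-\mu$ to the two end sites. This has the same word. Otherwise, say, $\tilde\mu$ has a wrong mass at the left end. If $\mu$ is carried by the right end, keep $\tilde\mu-\mu$. If not, the word is a subword of $(-\gamma,\gamma)$, which we offer at the first atom of $\mu$ and the next site.

*Two blocks.* Write $\mu=\beta_1+\beta_2$ with disjoint supports, using the outer site of the edge as the support of a zero block. Apply the one-block rule to each. If $(f_1,f_2)=(\tilde e_1,\tilde e_2)$, keep $\tilde\mu-\mu$.

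Suppose $f_2\ge f_1+2$. We concatenate the two offers. If $\max(f_1,\tilde e_1)<\min(f_2,\tilde e_2)$, the two differences overlap in at most one site, and this suffices. Otherwise both blocks move the same way, say to the right, and only the terms $\tilde\beta_1$ and $-\beta_2$ can appear in exchanged order. For $\gamma_1=-\gamma_2$ these terms have the same sign. For $\gamma_1=\gamma_2$ the exchange leaves a subword of $(-\gamma_1,\gamma_1)$. So the offer suffices in both cases.

In the remaining case, $f_2\le f_1+1$, and by symmetry we may assume $\tilde e_2>f_2=:x$. Then the support of $\beta_2$ starts at $x$, that of $\beta_1$ is $\{x-1\}$, and $\tilde e_1\ge f_1=x-1$.

- If $\gamma_1=\gamma_2$ and $\beta_1\ne0$, transfer the mass at $x$ to $\beta_1$ and put $f_2=x+1$. This is the previous case.
- Otherwise offer $-\gamma_2$ at $x$ and $\gamma_2$ at $x+1$. At $x-1$ offer the sign of $\tilde\mu-\mu$ if $\beta_1\ne0$, and $\gamma_1$ if $\beta_1=0$. For opposite signs, the mass at the shared site $x$ is unrestricted. For equal signs, $-\gamma_2$ is needed only when $\beta_2\ne0$.

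This completes the construction. Every wrong mass of $s$ moves in the direction of its value in $\tilde s$. If $e=\tilde e$, so does every mass parameter. If neither sequence has a wrong mass, none is created.

In particular, $v(\tilde s)<v(s)$ implies $v(s+\theta g)<v(s)$, because every term that attains the maximum at $s$ decreases.

**Step 4: Nested search.** Fix the parameters one after another, edges first. Let $W$ be the minimum of $v$ over the later parameters, as a function of the current one.

For an edge, Step 3 shows that if some edge is strictly better than $e$, then so is one within distance two of $e$ on the same side. Evaluate $W$ at four consecutive edges in the middle of the current search interval. If the best is among the left two, discard everything to the right of the four, and otherwise discard everything to their left.

For a mass, $W$ is continuous and piecewise linear, with short breakpoints. By Step 3 it is strictly decreasing up to its interval of minimizers and strictly increasing after it. Ternary search followed by continued-fraction rounding finds an exact minimizer.

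Each level makes polynomially many calls and increases bit lengths polynomially. The depth is bounded, so the total time is polynomial.

Finally, the attainable values at a mark form a finite union of closed intervals with short or infinite endpoints. Step 3, applied to two sequences with $v=0$, shows that no gap separates two of these intervals. The endpoints are found by bisection on an additional bound. □

### 4.4. Listing the Templates

**Lemma 6.** *Under (G), all templates can be listed in polynomial time.*

*Proof.* It suffices to list the chains. By Lemma 4, they have polynomially many contact lists. Fix one, number all ranges from left to right, and encode $(J_j,\gamma_j)$ as $\gamma_j$ times the number of $J_j$.

Take sequences that realize two chains with this contact list. By (G) and Lemma 1, after a perturbation the difference of their measures has at least $2m-4$ letters.

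The $j$-th pair of blocks contributes a subword of $(-,+)$ or $(+,-)$. When the codes differ, the sign of their difference selects which of the two applies. Each change between the two patterns loses one letter from the maximum $2m$. Thus the difference of the code vectors has at most five letters, and (S) bounds the number of chains.

Every initial part of a chain is a chain. So we generate the chains by increasing length, testing each extension with Theorem 3. □

## 5. An Exact Algorithm for the Grid Model

**Algorithm 1** solving the grid problem.

*Input:* Samples, bounds satisfying (G), and $k$.

*Output:* A feasible sequence of cost at most $k$, or the statement that none exists.

1. **Initialize.** List all templates, and order the anchors by their third sample.
2. **Start.** For each anchor $A'=(z_1',z_2',z_3')$ and each template on $[x_1-1,z_1'+1]$, compute the interval of values at $z_1'+1$, subject to the contacts of $A'$ and feasibility up to $z_3'$. Record it with the cost of the template.
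3. **Extend.** For each $A'$ in order, take every anchor $A$ with $z_3\le z_1'$, every $j\le k$, every component of $R(A,j)$, and every template on $[z_3-1,z_1'+1]$. Impose the contacts of both anchors, feasibility on $[z_1,z_3']$, and membership of $s(z_1+1)$ in the component. Record the interval of values at $z_1'+1$, with $j$ plus the cost of the template. Let $R(A',j')$ be the union of the intervals recorded for $A'$ with cost at most $j'$.
4. **Finish.** Repeat steps 2 and 3 with $x_n$ in place of $z_1'$ and no final anchor. Accept if some case is feasible with total cost at most $k$.

**Theorem 4.** *Under (G), Algorithm 1 solves the grid problem in polynomial time.*

*Proof.* Every recorded value is attainable, because a value at $z_1+1$ determines the cubic of the anchor, so the two parts join.

Conversely, let $\lambda\in R(A',j')$. Among the sequences attaining it, choose one that has an anchor $A$ with $z_3\le z_1'$ as large as possible. Its measure splits into a part up to $z_1+1$ and a part in $T=[z_3-1,z_1'+1]$, and the costs add. By the choice of $A$, Lemma 5 applies to the second part, so step 3 records $\lambda$. If no attaining sequence has such an anchor, step 2 records it. The same reasoning applies to step 4.

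The time bound follows from Theorems 2 and 3 and Lemma 6. A solution is recovered by backtracking, taking at each step a basic solution of the linear program on the edges found. Bit lengths then grow only additively. □

## 6. From the Grid Model to Cubic Splines

Scale the $X_i$ to integers, and call the intervals between them *gaps*. A real number is *moderate* if its absolute value is at most $2^\pi$, for a computable polynomial $\pi$ in the input length and $\log(1/\varepsilon)$.

We use two published facts.

- For increasing lists, $\det[(y_i-t_j)_+^3]\ge0$, with strict inequality exactly when $t_i<y_i<t_{i+4}$ for all $i$ (the Schoenberg–Whitney theorem; see Karlin 1968).
- For a fixed number of variables and fixed degree, a solvable system of strict polynomial inequalities with rational coefficients has a short rational solution, which can be found in polynomial time (Basu et al. 1996).

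### 6.1. No Coefficient Bounds Are Needed

**Lemma 7.** *Let $f$ have at most $k$ knots and moderate values at the $X_i$. Then some spline with at most $k$ knots has the same values and agrees, on a subinterval of every gap, with a cubic that has moderate coefficients.*

*Proof.* In each gap choose a knot-free interval of length $1/(k+1)$, and call the maximum of $|f|$ on it the size of the gap. Let $\Gamma$ be a sufficiently large moderate number. By the pigeonhole principle, there is a moderate $\Theta\ge\max(1,\max_i|f(X_i)|)$ such that no size lies in $(\Theta,\Gamma\Theta]$.

Consider a maximal stretch of gaps of size above $\Gamma\Theta$, spanning $d\ge2$ data points $X_a,\dots,X_b$. Suppose first that it has a neighboring gap on both sides, with cubics $P^-$ and $P^+$. We replace the knots between the chosen intervals of these two gaps. New knots outside $[X_a,X_b]$ will be within $\xi_0=1/(3k+3)$ of it.

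The function $f-P^-$ is zero on the left chosen interval. It is at most a moderate multiple of $\Theta$, independent of $\Gamma$, at the data and on the right chosen interval. It is large somewhere in each of the $d-1$ gaps. By the mean value theorem, its first three derivatives take $d$, $d+1$ and $d+2$ large values of alternating sign. So there are at least $d+3$ knots.

The same count, applied to $f-P^-$ or $f-P^+$, gives $d+4$ knots unless the large values alternate from gap to gap and, with $\sigma$ the first of their signs,
$$\sigma(f-P^-)(X_a)\ge0,\qquad(-1)^d\sigma(f-P^+)(X_b)\ge0.\tag{7}$$

If there are at least $d+4$ knots, use instead the $d$ data points and two short knots on each side. The $d$ interpolation conditions and the four conditions for reaching $P^+$ form a nonsingular system with a moderate solution.

Otherwise (7) holds. Use the $d+3$ knots consisting of $X_a-\xi$, two short knots in the first gap, the $d-2$ inner data points, one further short knot in the last gap, and $X_b+\xi'$. Here $\xi,\xi'\in[0,\xi_0]$. Impose the $d+2$ conditions other than those at $X_a$ and $X_b$, and give the first knot the coefficient $\sigma\Lambda$.

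The determinants that omit the first or the last knot are positive. They are cubics in $\xi'$ or $\xi$ with short coefficients, so their reciprocals are moderate on $[0,\xi_0]$. By Cramer's rule, the last coefficient $c$ is a moderate term plus $(-1)^d\sigma\Lambda$ times a quotient of these determinants.

The two remaining conditions read
$$\sigma\Lambda\xi^3=(f-P^-)(X_a),\qquad c\,\xi'^3=(f-P^+)(X_b).$$
For a sufficiently large moderate $\Lambda$, (7) and the intermediate value theorem give first $\xi$ and then $\xi'$. All new coefficients are moderate.

If the stretch reaches exactly one end of the data, the count gives at least $d$ knots. A triangular interpolation with $d$ short knots replaces them. If it reaches both ends, there are at least $I-3$ knots, and we interpolate with the knots $X_3,\dots,X_{I-2}$. □

### 6.2. Rounding to and from the Grid

Suppose a spline agrees with a cubic $P_i$ on a subinterval of the $i$-th gap. For $1<i<I$, the knots between the subintervals on either side of $X_i$ influence the data values only through their *signature*
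$$\Big(\sum_jc_j(x-t_j)^3,\ \ \sum_jc_j(X_i-t_j)_+^3\Big)=\big(P_i-P_{i-1},\ f(X_i)-P_{i-1}(X_i)\big)\in\mathbb R^5 .$$
Errors in $P_1$ and the signatures are amplified by at most a moderate factor. Knots before the first subinterval affect only the value at $X_1$. If there are any, one knot at the midpoint of the gap can replace them. The same holds at the other end.

Suppose a short vector is within $\varepsilon'$ of the signature of $m$ knots in $(X_{i-1},X_{i+1})$. Then we can compute at most $m$ such knots, with short parameters, whose signature is within $2\varepsilon'$ of it. For $m\le4$ this is the result of Basu et al. For $m\ge5$, one fixed knot before $X_i$ and four after it attain every signature.

Together with Lemma 7, this proves the following.

**Lemma 8.** *Every spline with at most $k$ knots and moderate data values is within $\varepsilon$, at the data, of a spline with at most $k$ knots and short parameters.* □

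Let $M$ be a moderate bound on the coefficients of these splines and on their values on $[X_1,X_I]$.

For a tolerance $\delta$, define a grid problem as follows. The samples are the $X_i$, with bounds $Y_i\pm\delta$, and $4(2k+1)$ equally spaced points inside each gap, with bounds $\pm(M+1)$. The grid is $h\mathbb Z$, where $h$ is short, divides all samples, and is sufficiently small. Widen the bounds by at most $\varepsilon$ to obtain (G). In the original units, the kernel in (1) is a multiple of $K_h(x)=x_+^3-h^2x_+$.

**Lemma 9.** *Let $\delta\ge0$ be short. If $E_k<\delta-2\varepsilon$, this grid problem is solvable. From a solution with short data, one can compute in polynomial time a spline with at most $k$ knots and maximum difference at most $\delta+2\varepsilon$.*

*Proof.* For the first claim, take the spline of Lemma 8, round its knots to the grid, and replace $x_+^3$ by $K_h$. The values change by at most $h$ times a moderate number independent of $h$.

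For the second claim, a solution has at most $2k$ atoms. So each gap contains four consecutive auxiliary samples whose span is free of atoms. The cubic $P_i$ there is moderate, with a bound independent of $h$. This defines moderate signatures with kernel $K_h$. It remains to show that the signature of $m\le4$ disjoint nonzero blocks is within a moderate multiple of $h$ of a signature of $m$ knots.

For $0\le j<m$, let $\omega_j$ be the combination of the first $j+1$ blocks that annihilates polynomials of degree below $j$ and has $j$-th moment one. Expanding Cramer's rule by multilinearity shows that $\omega_j$ is a convex combination of $j$-th divided differences with one node in each of these blocks. The measure is $\sum_ja_j\omega_j$, and the $a_j$ are moderate because the moment equations are triangular.

Choose one node in the convex hull of each block's support, translate all nodes by a common amount of at most $2h$, and replace each $\omega_j$ by the divided difference on the first $j+1$ nodes. The first component of the signature changes by a moderate multiple of $h$. So do the terms with $j\le2$ in the second component: $x_+^3$ has a Lipschitz second derivative, and the second divided differences of $h^2x_+$ on the grid are $O(h)$.

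For $j=3$, the third divided difference of $K_h$ on grid nodes lies between those of $(x-2h)_+^3$ and $(x+2h)_+^3$. This is immediate for consecutive nodes, and the general case follows by taking convex combinations. Since the admissible choices of nodes form a connected set, some choice reproduces the term $j=3$ of the second component exactly. □

### 6.3. Proof of Theorem 1

Bisect on $\delta\in[0,\max_i|Y_i|+3\varepsilon]$ with Algorithm 1. Maintain an upper value for which the grid problem is solvable, and a lower value that is zero or for which it is not. By Lemma 9, the lower value never exceeds $E_k+2\varepsilon$.

After polynomially many steps the two values differ by at most $\varepsilon$. Lemma 9 then gives a spline with at most $k$ knots and maximum difference at most $E_k+5\varepsilon$. Running the procedure with $\varepsilon/5$ proves the theorem. □

## 7. Conclusions

For discrete data and the maximum difference, cubic splines with any number of free knots can be fitted globally, to any precision, in polynomial time. Two structural facts are responsible. The cubic pieces with three given contacts that can be reached with a given budget form polynomially many intervals. Between such pieces, all but boundedly many knots can be taken to be determined by two alternating contacts each.

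The exponent of the running time is large, and the algorithm has not been implemented. The result does not cover other metrics or the approximation of a function on a whole interval. The proofs of Theorem 2 and Lemma 5 use the degree in an essential way, and we make no claim for higher degrees. A practical algorithm built on anchors and chains is a natural next goal.
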